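# Cross Approximation Gives Almost Linear Quantum Circuits for All Matrix Product Unitaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix product unitaries are many-body unitaries whose tensor train ranks are small. Their description is short, but its factors are not unitary, so it does not say how to run them on a quantum computer. To our knowledge, the best general construction costs a power of the number of sites $N$ whose exponent depends on the smallest Schmidt coefficient, and polynomial cost has been open even for constant rank. We prove that every matrix product unitary of rank $r$ can be implemented to error $\epsilon$ with $N^{1+o(1)}\,\mathrm{poly}(r,\log(1/\epsilon))$ gates, or on a line in depth $N\,\mathrm{poly}(r)\log(1/\epsilon)$. No condition number appears, and both exponents of $N$ are optimal. We also obtain polynomial circuits for unitaries that are only close to low rank across each cut. The proofs adapt the stability analysis of tensor train cross approximation to operators.

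## 1 Introduction

Tensor networks are a standard language for one-dimensional quantum systems. The basic example is the matrix product state, or tensor train (TT) [1]. For states, a short description implies a short circuit: orthogonalizing the factors turns them into isometries, which can be applied one after another [2].

The analogue for dynamics is the *matrix product unitary* (MPU), a unitary on $N$ sites whose operator Schmidt rank is at most $r$ across every cut. MPUs generated by one tensor with periodic boundary conditions are quantum cellular automata [3, 4]. General MPUs form a much larger class and can create long-range entanglement [5]. Their factors can be applied one at a time with postselection [6], but the success probability can be exponentially small.

Styliaris, Trivedi and Cirac [7] made the main advance on this problem by merging intervals along a binary tree with amplitude amplification. For a repeated bulk tensor they obtain depth $O(N^\alpha)$, where $\alpha$ depends on the tensor. For general MPUs they obtain depth

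$$O\big(N^{\beta}\,\mathrm{poly}(r)\big),\qquad \beta\le 1+\log_2(\sqrt r/s_{\min}),\tag{1}$$

where $s_{\min}$ is the smallest nonzero normalized Schmidt coefficient over all cuts. Already for $r=2$, this coefficient can be exponentially small in $N$. Even when all coefficients are equal, (1) is only quasi-polynomial in $N$ and $r$. This leaves the following problem.

> **Question:** Does every matrix product unitary have a quantum circuit of size polynomial in $N$ and $r$, regardless of its Schmidt coefficients?

We show that it does, with almost linear dependence on $N$. Our starting point is the analysis of TT cross approximation by Qin, Lidiak, Gong, Tang, Wakin and Zhu [8], whose error factor $(3\kappa)^{\lceil\log_2N\rceil}$ has the same form as (1). We take two ideas from it.

1. A block of consecutive sites, with its outer indices restricted, is a subtensor. One interpolation bound $\kappa$ therefore controls blocks of every length.
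2. Truncating a pseudoinverse at the level of the error makes the quadratic error term harmless.

The first idea, with a maximum-volume choice of bases, bounds every product of consecutive factors of an MPU by $r$. The second extends polynomial circuits to unitaries that are only approximately of low rank.

Section 2 treats a single cut. Section 3 states the results for a chain, Section 4 gives examples and lower bounds, and Section 5 concludes. The main proofs are in the appendices.

**Notation.** There are $N\ge2$ sites of dimension $d$, each stored in $\lceil\log_2d\rceil$ qubits, and $\mathcal H=(\mathbb C^d)^{\otimes N}$. We write $X^*$ for the adjoint, $\|X\|$ for the operator norm and $\|X\|_F$ for the Frobenius norm. The pseudoinverse that discards singular values below $\tau$ is $X_\tau^\dagger$. Operators on some of the sites are extended by the identity.

Circuits consist of arbitrary two-qubit gates and may use ancillas. A circuit $\mathcal C$ *implements $T$ with error $\epsilon$* if

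$$\|\mathcal C(|0\rangle\otimes v)-|0\rangle\otimes Tv\|\le\epsilon\quad\text{for every unit vector }v\in\mathcal H.$$

Its *block* is the operator $\langle0|\mathcal C|0\rangle$. Throughout, $0<\epsilon\le1/2$. Classical costs count exact arithmetic operations, with singular value decompositions and polynomial root finding charged at polynomial cost.

## 2 Cross Approximation for Bipartite Operators

The *Schmidt rank* of an operator $X$ on $\mathcal H_1\otimes\mathcal H_2$ is the least number of terms in a sum $X=\sum_iL_i\otimes R_i$. Cross approximation rebuilds a matrix from a few rows and columns. For an operator, a row is $(\varphi\otimes\mathrm{id})X$ and a column is $(\mathrm{id}\otimes\psi)X$, where $\varphi,\psi$ are linear functionals.

A functional of norm at most one is a convex combination of maps $Y\mapsto\langle u,Yv\rangle$ with unit vectors $u,v$. Taking a row or column with such a functional therefore does not increase the operator norm.

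The next statement is the maximum-volume principle of Goreinov and Tyrtyshnikov [9] in this setting. The closely related Auerbach bases were applied to matrix product operators in [10].

**Theorem 1.** *Suppose $\|T-X\|\le\eta$, where $X$ has Schmidt rank $\rho\ge1$. There are functionals $\varphi_i,\psi_i$ and operators $L_i,R_i$ for $1\le i\le\rho$, all of norm at most one, such that*

$$\Big\|T-\sum_iL_i\otimes(\varphi_i\otimes\mathrm{id})T\Big\|\le(\rho+1)\eta,\qquad
\Big\|T-\sum_j\big((\mathrm{id}\otimes\psi_j)T\big)\otimes R_j\Big\|\le(\rho+1)\eta.\tag{2}$$

**Proof.** Choose functionals in the unit balls to maximize $|\det U|$, where $U_{ij}=(\varphi_i\otimes\psi_j)X$. Since $X$ has rank $\rho$, the matrix $U$ is invertible and

$$X=\sum_iL_i\otimes(\varphi_i\otimes\mathrm{id})X,\qquad L_i=\sum_j(U^{-1})_{ji}\,(\mathrm{id}\otimes\psi_j)X.$$

Let $\|\varphi\|\le1$. By Cramer's rule, replacing $\varphi_i$ by $\varphi$ multiplies the determinant by $\varphi(L_i)$. Maximality gives $\|L_i\|\le1$. Replacing $X$ by $T$ in the first identity, with the $L_i$ fixed, changes its left side by at most $\eta$ and its right side by at most $\rho\eta$. The second bound is symmetric. ∎

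## 3 Cross Approximation for Matrix Product Unitaries

### 3.1 Matrix Product Unitaries

Let $T$ be a unitary on $\mathcal H$. Let $r_k$ be its Schmidt rank across the cut after site $k$, and call $r=\max_kr_k$ its *rank*. The columns of $T$ at this cut form an $r_k$-dimensional space of operators on sites $1,\dots,k$. Choose a basis $L^k_1,\dots,L^k_{r_k}$ of this space. At the ends set $r_0=r_N=1$, $L^0_1=1$ and $L^N_1=T$.

The column spaces are nested. Thus for $p<q$ there are unique operators $A^{p,q}_{ij}$ on sites $p+1,\dots,q$ with

$$L^q_j=\sum_iL^p_i\otimes A^{p,q}_{ij}.\tag{3}$$

Define maps from $\mathbb C^{r_p}\otimes\mathcal H$ to $\mathbb C^{r_q}\otimes\mathcal H$ by

$$G_{q,p}=\sum_{i,j}|j\rangle\langle i|\otimes A^{p,q}_{ij},\qquad G_{p,p}=I,\qquad G_k=G_{k,k-1}.$$

Uniqueness in (3) gives $G_{q,p}=G_q\cdots G_{p+1}$. In particular,

$$T=G_N\cdots G_1,\tag{4}$$

where $G_k$ acts only on the bond register and site $k$. This is a TT decomposition of $T$.

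### 3.2 Maximum-Volume Bases

The usual canonical form makes each basis orthonormal in the Frobenius norm. That norm averages over inputs, whereas a circuit must work on all of them. We instead maximize volume among the bases that form an isometry.

**Theorem 2.** *Every unitary $T$ has bases such that, for all $k$ and all $p<q$,*

$$\sum_i(L^k_i)^*L^k_i=I,\qquad \sum_{i,j}(A^{p,q}_{ij})^*A^{p,q}_{ij}=r_pI.\tag{5}$$

*From any TT decomposition with bond dimensions at most $r$, one can compute in $N\,\mathrm{poly}(r,d)\log(2/s_{\min})$ operations bases for which the first identity holds and the second sum is at most $2r_pI$. In both cases,*

$$G_{k,0}\text{ is an isometry for every }k,\qquad \|G_{q,p}\|\le2r\ \text{ for all }p\le q.\tag{6}$$

The proof is in Appendix B. The observation that unitarity makes intervals into isometries under suitable boundary weights is due to [7]. Theorem 2 supplies weights whose cost depends only on the rank. The coefficient $s_{\min}$ survives only logarithmically, and only in the classical preprocessing.

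### 3.3 Circuits for Exactly Low-Rank Unitaries

Combining Theorem 2 with the balanced tree used in [7, 8] already settles the case of constant rank.

**Theorem 3.** *Every unitary of rank $r$ is implemented exactly by a circuit with at most $(8r)^{\lceil\log_2N\rceil}\,\mathrm{poly}(r,d)$ gates.*

The proof is in Appendix C. The tree pays a factor of order $r$ at each level. Our main result avoids this repeated cost by using (6) for all intervals at once.

**Theorem 4.** *Every unitary of rank $r$ is implemented with error $\epsilon$ by each of the following.*

*(a) A circuit of depth*

$$O\big(N\,r^4d^2\log(1/\epsilon)\big)$$

*on a line of $N$ cells. Each cell holds one site and $O(\log(2r))$ ancillas, and gates act within a cell or between adjacent cells.*

*(b) A circuit with unrestricted connectivity whose number of gates is at most*

$$N\,2^{O(\sqrt{\log N})}\,r^4d^2\log^2(rd/\epsilon).$$

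*Both circuits can be computed from a TT decomposition with bond dimensions at most $r$ in $\mathrm{poly}(N,r,d,\log(1/\epsilon),\log(1/s_{\min}))$ operations.*

The proof is in Appendix D. The exponent $\beta$ of (1) is replaced by $1$, with no assumption of translation invariance or conditioning. Unlike those of [7] and Theorem 3, these circuits are approximate, at a polylogarithmic cost in $1/\epsilon$.

### 3.4 Circuits for Approximately Low-Rank Operators with Noisy Data

Now let $T$ be any operator with $\|T\|=1$. Assume that at each cut it is within $\eta<1$, in operator norm, of some operator of Schmidt rank at most $r$. The approximants at different cuts need not be related or unitary.

Take functionals $\varphi^k_i,\psi^k_j$ from Theorem 1 at each cut, with $\varphi^0$ and $\psi^N$ trivial. The *cross data* are

$$U_k(i,j)=(\varphi_i^k\otimes\psi^k_j)T,\qquad C_k(i,j)=(\varphi^{k-1}_i\otimes\mathrm{id}\otimes\psi_j^k)T.$$

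The entries of $U_k$ are numbers, and those of $C_k$ are operators on site $k$. We allow each entry to be perturbed by at most $\xi$ in norm, keep the same symbols for the perturbed data, and put $\bar\eta=\eta+\xi$. Form the following matrices of operators on $\mathcal H$:

$$M=\begin{pmatrix}U_1&-C_2&&\\&U_2&\ddots&\\&&\ddots&-C_{N-1}\\&&&U_{N-1}\end{pmatrix},\qquad b=\begin{pmatrix}C_1&0&\cdots&0\end{pmatrix},\qquad c=\begin{pmatrix}0\\\vdots\\0\\C_N\end{pmatrix}.$$

When the $U_k$ are invertible, $bM^{-1}c=C_1U_1^{-1}C_2\cdots U_{N-1}^{-1}C_N$ is the TT cross approximation [11]. In [8], each $U_k$ is truncated separately. We truncate $M$ as a whole.

**Theorem 5.** *Let $\tau>0$ and $\tau\ge4r\bar\eta$. Suppose $Z$ satisfies*

$$\|Z\|\le1/\tau,\qquad\|MZ\|\le1,\qquad\|ZM\|\le1,\qquad\|M-MZM\|\le\tau,\tag{7}$$

*as $Z=M^\dagger_\tau$ does. Then $\|T-bZc\|\le5Nr\tau$.*

The proof is in Appendix E. At the smallest threshold the error is $20Nr^2\bar\eta$, whereas merging cuts along a tree as in [10] loses a factor $r^{O(\log N)}$. The operator $bZc$ need not have small TT ranks, but it has a small circuit.

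**Theorem 6.** *Suppose $\bar\eta\le\epsilon/(200Nr^2)$. If $T$ is unitary, it is implemented with error $\epsilon$ by a circuit with*

$$O\big(N^3r^4\epsilon^{-2}(r^2d^2+\log N)\big)$$

*gates. For general $T$, some circuit of size $\mathrm{poly}(N,r,d,1/\epsilon)$ has a block within $\epsilon$ of $T/2$.*

The proof is also in Appendix E. These circuits are explicit once the cross data are given. We do not claim that the functionals can be found efficiently.

Theorem 6 turns an operator area law into a circuit bound. Suppose that, for every $\eta\in(0,1)$, a unitary is within $\eta$ of rank at most $K\eta^{-\alpha}$ at each cut, where $K\ge1$ and $\alpha<1/2$ is fixed. Choosing $\eta=(\epsilon/(200NK^2))^{1/(1-2\alpha)}$ gives a circuit of size $\mathrm{poly}(N,K,d,1/\epsilon)$.

## 4 Examples and Lower Bounds

All examples have $d=2$.

The first example illustrates Theorem 2. Let $P=|1\rangle\langle1|$ and $T=I-2P^{\otimes N}$. Then $r=2$ and $s_{\min}\le2^{1-N/2}$. The maximum-volume basis is $(I-P^{\otimes k},P^{\otimes k})$, and the interior factors are

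$$A^{k-1,k}=\begin{pmatrix}I&0\\I-P&P\end{pmatrix}.$$

They satisfy (5), and the small Schmidt coefficient does not appear in them.

The second group of examples shows how far Theorem 4 can be improved.

- A CNOT between the end sites has rank two. By the light cone, it needs depth at least $N-1$ on a line.
- Flipping every qubit has rank one and needs at least $N/2$ gates.
- Every unitary on $2m$ qubits has rank at most $r=4^m$. By counting, some need $\Omega(r^2/\log r)$ gates at a small constant error.

Thus both exponents of $N$ are optimal, and a polynomial dependence on $r$ is necessary.

The last example shows that Theorem 6 needs $\eta$ to be polynomially small in $r$. For even $N$ and a permutation $\pi$ of $\{0,1\}^{N/2}$, let

$$T_\pi=I-2\sum_x|x,\pi(x)\rangle\langle x,\pi(x)|.$$

At any cut, the longer side of a marked string determines the shorter side, so being marked is an equality test. There are $2^N$ unit vectors in dimension $O(N/\eta^2)$ with pairwise inner products at most $\eta/2$ in absolute value. Hence $T_\pi$ is within $\eta$ of a diagonal operator of Schmidt rank $O(N/\eta^2)$ at that cut.

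However, the $(2^{N/2})!$ unitaries $T_\pi$ are at mutual distance two, so most need $2^{\Omega(N)}$ gates. The factor $r^{-2}$ in the hypothesis of Theorem 6 therefore cannot be replaced by $r^{-c}$ with $c<1/2$.

## 5 Conclusion and Outlook

Every matrix product unitary has a circuit of size polynomial in its rank and almost linear in its length. Polynomial size persists under inverse-polynomial errors at each cut.

Several quantitative questions remain. The optimal power of $r$ lies between two and four. We do not know whether exact circuits can be polynomial in both $N$ and $r$, or whether the factor $2^{O(\sqrt{\log N})}$ can be made polylogarithmic. The area-law exponent $\alpha$ at which polynomial circuits cease to exist lies between $1/2$ and $2$.

## Appendix A. Review of Circuit Primitives

We use three published facts.

- **Synthesis [12].** Every unitary on $m$ qubits is a phase times a circuit of $O(4^m)$ CNOTs and rotations about fixed axes. The layout depends only on $m$.
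- **Singular value transformation [13].** Let $B=\sum_i\sigma_iu_iv_i^*$ be the singular value decomposition of the block of a circuit with $g$ gates. Let $P$ be a real odd polynomial of degree $m$ with $|P|\le1$ on $[-1,1]$. Then $\sum_iP(\sigma_i)u_iv_i^*$ is the block of a circuit with $O(mg)$ gates.
- **Uniform amplification [13].** If also $\gamma>1$ and $\gamma\|B\|\le3/4$, then some circuit with $O(g\gamma\log(\gamma/\epsilon))$ gates has a block within $\epsilon$ of $\gamma B$.

The next two lemmas are also known [13, 14, 15]. We prove the forms we need.

**Lemma 1.** *Let $n\ge3$ be odd and $a=\sin(\pi/2n)$. Let $\mathcal A$ be unitary, and let $V$ be an isometry from the range of an orthogonal projector $\Pi_{\rm in}$ into that of another, $\Pi_{\rm out}$. Suppose $\|a^{-1}\Pi_{\rm out}\mathcal A-V\|\le\delta\le1/2$ on the range of $\Pi_{\rm in}$. Then on that range,*

$$\big[\mathcal A(2\Pi_{\rm in}-I)\mathcal A^*(I-2\Pi_{\rm out})\big]^{(n-1)/2}\mathcal A$$

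*is within $5\delta$ of $V$.*

**Proof.** A singular value decomposition gives an orthonormal basis $v_i$ of the range of $\Pi_{\rm in}$ with

$$\mathcal Av_i=\sin\theta_i\,u_i+\cos\theta_i\,u_i',\qquad|\sin\theta_i-a|\le a\delta.$$

Here the $u_i$ are orthonormal in the range of $\Pi_{\rm out}$, and the $u_i'$ are orthonormal in its kernel. The bracket rotates the plane of $u_i,u_i'$ by $2\theta_i$, so the final angle is $n\theta_i$.

Since $\sin\theta_i\le3/4$ and $na\le\pi/2$, we have $|n\theta_i-\pi/2|\le(4/\sqrt7)na\delta\le3\delta$. The resulting map is therefore within $3\delta$ of $\sum_iu_iv_i^*$, which is within $2\delta$ of $V$. ∎

**Lemma 2.** *Let $f$ be a polynomial of degree $m$ with $|f|\le1$ on the unit circle, and let $W$ be unitary. Then $f(W)$ is the block of a product of $m$ copies of $W$, controlled by one ancilla, and $m+1$ gates on that ancilla.*

**Proof.** By the Fejér–Riesz theorem, $f$ is the first component of a polynomial $F(z)=\sum_{j\le m}F_jz^j$ with values in $\mathbb C^2$ and norm one on the circle. For $m\ge1$, the top coefficient of $\|F(z)\|^2$ shows that $F_0\perp F_m$. So there is a unitary $V_m$ with $V_m^*F_0\in\mathbb C|0\rangle$ and $V_m^*F_m\in\mathbb C|1\rangle$. Then $F=V_m\,\mathrm{diag}(1,z)F'$, where $F'$ has degree at most $m-1$ and norm one on the circle. Induct, and substitute $W$ for $z$. ∎

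## Appendix B. Proof of Theorem 2

**Choice of bases.** For $0<k<N$, start from any basis $L_i=L_i^k$ and define

$$\mathcal K_k=\Big\{Q\succeq0:\ \sum_{i,j}Q_{ij}L_i^*L_j=I\Big\}.$$

A change of basis $L_a'=\sum_jS_{aj}L_j$ replaces this set by $\{Q':S^*Q'S\in\mathcal K_k\}$. It multiplies all determinants by the same constant.

Take a Schmidt decomposition $T=\sum_is_iL_i\otimes R_i$, with both families orthonormal for the normalized trace. In this basis every $Q\in\mathcal K_k$ has trace one, so $\mathcal K_k$ is compact. A partial trace of $T^*T=I$ shows that it contains the positive definite matrix $\mathrm{diag}(s_i^2)$.

The determinant therefore has a positive definite maximizer on $\mathcal K_k$. Change basis so that this maximizer is $I$. This gives the first identity in (5).

For $Q\in\mathcal K_k$, the matrix $I+t(Q-I)$ lies in $\mathcal K_k$ for all small real $t$. Differentiating its determinant at zero, as in optimal design [16], gives

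$$\operatorname{tr}Q=r_k\qquad\text{for every }Q\in\mathcal K_k.\tag{8}$$

Both conclusions are trivial for $k=0,N$, where $\mathcal K_k=\{1\}$.

**Bound for every interval.** Substitute (3) into the first identity of (5) at cut $q$:

$$I=\sum_{i,i'}(L_i^p)^*L^p_{i'}\otimes\sum_j(A^{p,q}_{ij})^*A^{p,q}_{i'j}.$$

Take the expectation in a unit vector $v$ on sites $p+1,\dots,q$. This shows that the Gram matrix

$$Q_{ii'}=\sum_j\langle A^{p,q}_{ij}v,A^{p,q}_{i'j}v\rangle$$

belongs to $\mathcal K_p$. By (8), $\sum_{i,j}\|A^{p,q}_{ij}v\|^2=r_p$. As $v$ is arbitrary, the second identity in (5) follows.

Each of the $r_p$ block columns of $G_{q,p}$ now has norm at most $\sqrt{r_p}$, so $\|G_{q,p}\|\le r_p$. If (8) is weakened to $\operatorname{tr}Q\le2r_k$, the same argument bounds the second sum in (5) by $2r_pI$ and gives $\|G_{q,p}\|\le\sqrt2\,r_p$. The first identity says exactly that $G_{k,0}$ is an isometry. This proves (6).

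**Computation.** Standard TT orthogonalization [1] gives the Schmidt bases. Let $\mathcal N_k$ be the real space of Hermitian matrices $\Delta$ with $\sum_{i,j}\Delta_{ij}L_i^*L_j=0$. It is determined by the Gram matrix of the $r_k^2$ operators $L_i^*L_j$. By (3), all these Gram matrices are obtained in one sweep of $N\,\mathrm{poly}(r,d)$ operations.

At each cut we run a damped Newton iteration, starting at $\mathrm{diag}(s_i^2)$. At each step change basis so that the current point is $I$. Let $\Delta$ be the Frobenius-orthogonal projection of $I$ onto $\mathcal N_k$ in this basis, and put $\lambda=\|\Delta\|_F$. Then $\operatorname{tr}\Delta=\lambda^2$.

If $\lambda\le1/2$, stop. Every $Q\in\mathcal K_k$ has $Q-I\in\mathcal N_k$, so

$$\operatorname{tr}Q-r_k=\operatorname{tr}(\Delta Q)-\lambda^2\le\tfrac12\operatorname{tr}Q.$$

This is the weakened form of (8).

Otherwise move to $I+\Delta/(4\lambda)\in\mathcal K_k$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/4$, the log-determinant increases by at least $\lambda/4-1/16\ge1/16$. In the Schmidt basis it starts at or above $2r\ln s_{\min}$ and never exceeds zero. There are therefore at most $32r\ln(1/s_{\min})$ moves. ∎

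## Appendix C. Proof of Theorem 3

We apply the merging procedure of [7] in the bases (5). In these bases,

$$V_{p,q}=r_p^{-1/2}\sum_{i,j}|i\rangle|j\rangle\otimes A_{ij}^{p,q}$$

is an isometry, and $V_{0,N}=T$. For $p<k<q$, let $|\Phi\rangle=r_k^{-1/2}\sum_j|j\rangle|j\rangle$ on the two registers at cut $k$. Then

$$\langle\Phi|\,(V_{p,k}\otimes V_{k,q})=r_k^{-1}V_{p,q}.$$

Let $n$ be the least odd integer at least $\max(3,\pi r/2)$. Then $6\le2n\le8r$ and $a=\sin(\pi/2n)\le1/r_k$.

Run the circuits for the two halves, apply a unitary taking $|\Phi\rangle$ to $|0\rangle$, and rotate a flag qubit so that its amplitude on $|0\rangle$ is $ar_k$. The component with the flag and the two inner registers equal to zero is exactly $aV_{p,q}$. Lemma 1 with $\delta=0$ implements $V_{p,q}$ exactly.

For an interval of at most $2^l$ sites, the reflections test $O(2^l\log(2r))$ ancillas. The gate count $g_l$ thus satisfies

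$$g_0=\mathrm{poly}(r,d),\qquad g_l\le2n\,g_{l-1}+2^l\,\mathrm{poly}(r).$$

Hence $g_l\le(8r)^l\,\mathrm{poly}(r,d)$. Take $l=\lceil\log_2N\rceil$. ∎

## Appendix D. Proof of Theorem 4

### D.1 Overview of the Analysis

We encode (4) as a bidiagonal system whose solutions record all the partial products. This is a nonunitary Feynman–Kitaev clock. The link between bounded partial products and well-conditioned linear systems also appears in [17].

By (6), a two-reflection walk [18] for this system has a gap of order at least $1/(r^2N)$. Weighting the endpoints, as in [19], makes a corner of the projector onto its fixed space a constant multiple of $T$. This implements $T$ by moving a single head along the chain for $O(r^2N\log(1/\epsilon))$ steps.

For part (a) we store the head in unary, as in simulations of quantum Turing machines [20]. For part (b) we bring the sites near the head into a workspace, in the spirit of [21]. Recording intermediate head positions would destroy interference, so we use a fixed recursive tiling of space and time, as in stencil computations [22].

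### D.2 Main Proofs

**The linear system.** Use bases satisfying (6), and put $\kappa=2r$ and $a=\sin(\pi/10)$. Define $w$ by

$$\frac{w}{2w+N-1}=a.$$

Then $w=a(N-1)/(1-2a)$ lies in $[1/2,N]$. Set $\omega_0=\omega_N=w^{-1/2}$ and $\omega_k=1$ otherwise.

On $\bigoplus_{k=0}^N\mathbb C^{r_k}\otimes\mathcal H$, whose summands we call *nodes*, define an operator $D$ with block rows

$$D_kv=\omega_kv_k-\omega_{k-1}G_kv_{k-1},\qquad1\le k\le N.$$

Its kernel is the range of the map

$$u\longmapsto\frac{(\sqrt w\,u,\ G_{1,0}u,\ \dots,\ G_{N-1,0}u,\ \sqrt w\,Tu)}{\sqrt{2w+N-1}},$$

which is an isometry by (6). The orthogonal projector $\Pi$ onto this kernel therefore satisfies

$$\langle N|\Pi|0\rangle=aT.\tag{9}$$

Given $y$, the equation $Dv=y$ is solved by $v_0=0$ and $\omega_kv_k=\sum_{j=1}^kG_{k,j}y_j$. By (6), each of these sums has norm at most $\kappa\sqrt N\|y\|$. Hence $\|v\|^2\le\kappa^2N(N-1+w)\|y\|^2$, and

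$$DD^*\succeq(2\kappa^2N^2)^{-1}I.\tag{10}$$

**The gap of the walk.** Let $K$ have block rows $K_k=(D_kD_k^*)^{-1/2}D_k$. We have $D_kD_k^*\preceq2(1+\kappa^2)I\preceq4\kappa^2I$, so (10) gives

$$KK^*\succeq\gamma^2I,\qquad\gamma=\frac1{3\kappa^2N}.$$

The projector $P_k=K_k^*K_k$ involves only nodes $k-1,k$ and site $k$. Thus the sums $P_{\rm o}$ and $P_{\rm e}$ over odd and even $k$ are projectors.

When rows are grouped by parity, $KK^*$ has two identity blocks on its diagonal, so its spectrum is symmetric about one. Consequently the nonzero spectrum of $H=K^*K=P_{\rm o}+P_{\rm e}$ lies in $[\gamma^2,2-\gamma^2]$.

The unitary $W=(I-2P_{\rm o})(I-2P_{\rm e})$ fixes $\ker D$ pointwise. For $v\perp\ker D$,

$$\|(W-I)v\|^2=4\|(P_{\rm o}-P_{\rm e})v\|^2=4\langle v,(2H-H^2)v\rangle\ge4\gamma^2\|v\|^2.$$

All its other eigenvalues $z$ therefore satisfy $|z-1|\ge2\gamma$.

**Filtering and amplification.** Let $m=\lceil2/\gamma\rceil$, $J=\lceil\log_2(34/\epsilon)\rceil$ and

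$$f(z)=\Big(\frac{1+z+\dots+z^{m-1}}m\Big)^J.$$

Then $f(1)=1$ and $|f|\le1$ on the circle. At the other eigenvalues of $W$ we have $|f|\le(m\gamma)^{-J}\le2^{-J}$. Thus $\|f(W)-\Pi\|\le2^{-J}$.

Lemma 2 realizes $f(W)$ with one extra qubit, the *signal qubit*. Let $\Pi_{\rm in}$ and $\Pi_{\rm out}$ project onto signal $0$ at nodes $0$ and $N$, respectively. By (9), Lemma 1 applies with $n=5$ and $\delta=2^{-J}/a$. It gives a unitary that sends $u$ at node $0$ to $Tu$ at node $N$, with signal $0$, up to error $5\delta\le\epsilon/2$.

**Description by layers.** Pad each bond space to $\lceil\log_2r\rceil$ qubits, extending the projectors by zero. View the node as the position of a head that carries the bond and signal qubits. A gate on *link* $k$ acts on positions $k-1,k$, the carried qubits and site $k$. It is the identity at all other positions.

After inserting idle layers, the unitary above is a product of

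$$S=O(mJ)=O(r^2N\log(1/\epsilon))$$

layers, and we may assume $S\ge N$. Layer $t$ applies a gate $V_tY_k^{(c_t)}$ on each link $k\equiv t\pmod2$. Here $V_t$ acts on the signal qubit, and $c_t$ selects one of four families:

- the identity on all links;
- the reflections $I-2P_k$, controlled by the signal qubit;
- the reflection $I-2\Pi_{\rm in}$ on link $1$, and the identity elsewhere;
- the reflection $I-2\Pi_{\rm out}$ on link $N$, and the identity elsewhere.

The input reflection is used twice, so its sign does not matter. Links outside $1,\dots,N$ have dummy sites and $Y_k^{(c)}=I$. The head stays at positions $0,\dots,N$.

**Proof of (a).** Give each node a presence qubit and a register for the carried qubits. All are zero except at the head. Store node $k$ in cell $k$, with nodes $-1,0$ and $N+1$ in the end cells.

To apply a gate on link $k$, swap the two registers if the right presence qubit is set. Then add the right presence qubit to the left one modulo two. The left qubit now indicates that the head is on this link, the right qubit gives its side, and the left register holds the carried qubits. Apply the gate controlled by the left qubit, and undo the first two operations.

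This costs $O(r^2d^2)$ gates. Links of one parity use disjoint qubits and run in parallel, so the depth is $O(Sr^2d^2)$. One bit flip creates the head at node $0$, and another removes it at node $N$.

**Proof of (b).** Store the head position in binary. Attach to each site a classical *record* of the synthesis angles of its gates $Y_k^{(c)}$, including their overall phases. With

$$B=O\big(r^2d^2\log(Srd/\epsilon)\big)$$

bits per record, each gate is accurate to $\epsilon/(2S)$. A layer is a direct sum of gates, so rounding adds at most $\epsilon/2$ to the total error. The identity family is skipped and needs no rounding.

Since the synthesis layout is fixed, a circuit of $O(B)$ gates, independent of $k$, applies the gate described by a record. It uses one controlled rotation per stored bit. It can also be conditioned on an *activity qubit* at constant overhead.

Label gates by their link and time. For $k_0\equiv t_0\pmod 2$, define the *diamond* $\Diamond_n(k_0,t_0)$ as the time-ordered product of the gates

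$$(k_0+u-v,\ t_0+u+v),\qquad0\le u,v<n.$$

It involves the $2n$ positions $k_0-n,\dots,k_0+n-1$ and the $2n-1$ sites $k_0-n+1,\dots,k_0+n-1$.

Gates with no common position commute. Gates with a common position have links differing by at most one, so the later gate has both $u$ and $v$ at least as large. Hence any order that respects the coordinatewise order of $(u,v)$ gives the same product.

Let $n=hn'$, where $h$ and $n'$ are powers of two. Split the diamond into the subdiamonds

$$\Diamond_{n'}\big(k_0+(i-j)n',\ t_0+(i+j)n'\big),\qquad0\le i,j<h.$$

By the preceding paragraph, we may execute them in $2h-1$ rows, in increasing order of $i+j$. The subdiamonds of one row have the same starting time. They occupy disjoint consecutive intervals of $2n'$ positions and use disjoint sites.

We build recursively a circuit that applies $\Diamond_n$ to a relative position in $\{0,\dots,2n-1\}$ and an array of sites with their records, conditioned on an activity qubit. The circuit depends on $n$ and $t_0$, but not on $k_0$. For each row it performs four steps.

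1. Subtract the left endpoint of the row from the position, modulo $2n$. The high bits now identify the subdiamond containing the head, if there is one. The low bits give the position inside it.
2. Set a new activity qubit if the present call is active and such a subdiamond exists. Controlled on the high bits, swap that subdiamond's sites and records into a workspace.
3. Call the circuit for $\Diamond_{n'}$ once, on the low bits and the workspace.
4. Undo steps 2 and 1.

Step 3 leaves the high bits unchanged. Step 4 therefore returns every site to its place and clears the workspace and the new activity qubit. The row is applied coherently, with no record of the head position.

Let $g(n)$ be the gate count. Steps 1, 2 and 4 cost $O(nB+h\log n)$. This is $O(nB)$, because the sizes used below have $\log n=O(\log N)=O(B)$. Thus

$$g(1)=O(B),\qquad g(n)\le2h\,\big(g(n/h)+O(nB)\big).$$

For $n=h^l$ this gives $g(n)=O(nBh2^l)$. Choose the least $l$ with $2^{l^2}\ge2N+2$, and set $h=2^l$ and $n=2^{l^2}$. Then $n\le4^l(2N+2)$, so

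$$g(n)\le NB\,2^{O(\sqrt{\log N})}.$$

Finally, divide the $S$ layers into stretches of at most $N$ layers. For a stretch starting at time $t_1$, let $t_0$ be the even element of $\{t_1-N-2,\ t_1-N-1\}$. The diamond $\Diamond_n(0,t_0)$ contains every gate of the stretch on links $0,\dots,N+1$. Declare all times outside the stretch idle. The remaining gates of the diamond act only at positions that the unrounded evolution never occupies.

Running these $\lceil S/N\rceil$ diamonds costs $SB\,2^{O(\sqrt{\log N})}$ gates. Writing and erasing the records and the known endpoint positions costs $O(nB)$ more. Substituting $S$ and $B$ gives (b).

Every gate in either circuit is obtained from Theorem 2, Lemma 2 and synthesis of matrices of order $O(rd)$. This gives the stated classical cost. ∎

## Appendix E. Proofs of Theorems 5 and 6

We exhibit bounded approximate solutions of $xM=b$ and $My=c$, and then apply the perturbation argument of [8] once, to $M$. The use of bounded coefficients that satisfy all consecutive relations simultaneously also appears, through linear programming, in work on low-rank sequence models [23].

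**Proof of Theorem 5.** Let $L^k$ be the row and $R^k$ the column of operators supplied by Theorem 1 at cut $k$. Set $L^0=R^N=1$.

Apply $\mathrm{id}\otimes\psi_j^k$ to the first inequality of (2), at cuts $k$ and $k-1$. Including the noise, both $(L^kU_k)_j$ and $(L^{k-1}C_k)_j$ lie within

$$(r+1)\eta+r\xi\le2r\bar\eta\le\tau/2$$

of $(\mathrm{id}\otimes\psi^k_j)T$. So for $1\le k<N$, every entry of $L^kU_k-L^{k-1}C_k$ has norm at most $\tau$. The first inequality of (2) at the last cut also gives

$$\|T-L^{N-1}C_N\|\le\tau/2.\tag{11}$$

Symmetrically, every entry of $U_kR^k-C_{k+1}R^{k+1}$ has norm at most $\tau$.

Let $x=(L^1,\dots,L^{N-1})$, and let $y$ be the column formed by $R^1,\dots,R^{N-1}$. Each has $n\le(N-1)r$ entries. With $e=xM-b$ and $e'=My-c$, we obtain

$$\|x\|,\|y\|\le\sqrt n,\qquad\|e\|,\|e'\|\le\sqrt n\,\tau.$$

Expanding $bZc=(xM-e)Z(My-e')$ gives

$$bZc-xc=xe'-x(M-MZM)y-xMZe'-eZMy+eZe'.$$

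By (7), each of the five terms has norm at most $n\tau$. Since $xc=L^{N-1}C_N$, inequality (11) yields $\|T-bZc\|\le5n\tau+\tau/2\le5Nr\tau$. ∎

**Proof of Theorem 6.** Let $m$ be the least odd integer at least $100Nr^2/\epsilon$, and put $\tau=4r/m$. Then $\tau\ge4r\bar\eta$ and $5Nr\tau\le\epsilon/5$.

*A polynomial in place of truncation.* Since $m$ is odd, there is an even polynomial $q$ with

$$q(\sin\theta)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2.$$

For $s=\sin\theta$ with $0\le\theta\le\pi/2$, it satisfies

$$0\le q(s)\le1,\qquad s\,q(s)\le1/m,\qquad1-q(s)\le(m\theta)^2/3\le m^2s^2.$$

In particular $1-q(s)\le\min(1,m^2s^2)\le ms$. So $P(s)=(1-q(s))/(ms)$ is an odd polynomial of degree less than $2m$, bounded by one on $[-1,1]$.

Every entry of the cross data has norm at most $1+\xi\le2$. Hence

$$\|U_k\|,\|C_k\|\le2r,\qquad\|M\|\le4r,\qquad\|b\|,\|c\|\le2\sqrt r.$$

For a singular value decomposition $M=\sum_i\sigma_iu_iv_i^*$, define

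$$Z=\tau^{-1}\sum_iP(\sigma_i/4r)\,v_iu_i^*.$$

The operators $MZ$ and $ZM$ have eigenvalues $1-q(\sigma_i/4r)$. The singular values of $M-MZM$ are $\sigma_iq(\sigma_i/4r)\le\tau$. Thus (7) holds, and Theorem 5 gives $\|T-bZc\|\le\epsilon/5$.

*The circuit.* Store the block index $k$ and the bond index in ancilla registers, padding with zeros. Padding does not change $bZc$, because $P(0)=0$.

The diagonal part of $M/(2r)$ is a direct sum of contractions. So is its superdiagonal part, up to a shift of $k$. Each contraction acts on the bond register and at most one site. Apply their unitary dilations controlled on $k$, and average the two parts with one more qubit. This makes $M/(4r)$ the block of a circuit with

$$g=O\big(N(r^2d^2+\log N)\big)$$

gates. Singular value transformation of the inverse circuit gives $\tau Z$ with $O(mg)$ gates. Composing with dilations of $b/(2\sqrt r)$ and $c/(2\sqrt r)$, on separate ancillas, gives a circuit whose block is $bZc/m$.

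If $T$ is unitary, take $n=2m+1$, so that $a=\sin(\pi/2n)\le1/m$. A flag qubit lowers the block to $a\,bZc$. Lemma 1 with $\delta=\epsilon/5$ then implements $T$ with error $\epsilon$ using $O(m^2g)$ gates, as claimed.

For general $T$, we have $\|bZc\|\le1.1$. Uniform amplification with $\gamma=m/2$ and accuracy $\epsilon/2$ therefore gives a block within $\epsilon$ of $T/2$, using $O(m^2g\log(m/\epsilon))$ gates. ∎
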